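# How many outside options does the rectified strong core need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Shapley–Scarf housing market with indifferences, the rectified strong core of Zhang (2025) admits an unaffected agent to a blocking coalition only when the coalition owns his whole indifference class. We ask whether it is enough to own $k$ objects named from that class, where the names may be chosen after seeing the market and the allocation. In the worst case, no name can be saved. For every $m\ge2$ we construct a market with indifference classes of at most $m$ objects in which every allocation is blocked unless some agent names $m$ objects. A second market has $O(m\log m)$ agents, only one of whom has a tie, and needs $m-1$ names. Hence an $n$-agent market can need $\Omega(n/\log n)$ names from one agent. This order is optimal when at most $n^{1-\varepsilon}$ agents have ties, for fixed $\varepsilon>0$. In every market, fewer than two names per agent suffice on average.

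## 1 Introduction

The strong core of the housing market of Shapley and Scarf (1974) can be empty when agents have indifferences. Suppose that agent $c$ is equally happy to trade with $x$ or with $y$, and both want his object. Whichever partner he chooses, he is willing to block with the other. Zhang (2025) restores existence by restricting the *unaffected* members of a blocking coalition, those whose welfare does not change. Under his *no outside option* condition, the coalition must own the entire indifference class of each such member. The resulting *rectified strong core* is never empty, contains only Pareto efficient allocations, and equals the strong core if the latter is nonempty.

The condition is demanding, since a single missing object disqualifies a coalition. Zhang shows that it cannot be weakened among rules that are fixed in advance and depend only on the size of the class and the number of its objects that the coalition owns. His argument rests on the symmetry between $x$ and $y$ above, and it no longer applies once that symmetry may be broken. If $c$ trades with $x$ and insists only on coalitions that own $x$'s object, the allocation is unblocked. One might therefore hope that a few well-chosen objects can always replace the whole class.

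We study this possibility. Each agent *names* some objects indifferent to his assignment. When unaffected, he joins any blocking coalition that owns the named objects. The *$k$-rectified core* consists of the allocations that are unblocked for some choice of at most $k$ names per agent. As $k$ grows, these sets increase from the strong core to the rectified strong core. Names may depend on identities, on the whole preference profile and on the allocation. A lower bound on $k$ therefore applies to every method of selecting the outside options that count.

Our main result is that the whole class can be needed (Theorem 1). For every $m\ge 2$, there is a market with classes of at most $m$ objects whose $(m-1)$-rectified core is empty. The $m$-rectified core of such a market is the rectified strong core, so the bound is exact.

Our second result shows that one tie in one agent's preferences does almost as much damage (Theorem 2). We construct a market with $O(m\log m)$ agents and a single tie, of size $m$. The agent with the tie may use any rule that depends on which of his tied objects the coalition owns and that admits him when it owns all of them. The associated core is nonempty exactly when the sets that admit him are nested. In particular, he must name $m-1$ objects, which is of order $n/\log n$ in the number $n$ of agents.

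We complement these constructions with two upper bounds (Theorem 3). In every market, $2(n-1)$ names in total suffice. If at most $n^{1-\varepsilon}$ agents have ties, for fixed $\varepsilon>0$, then $O(n/\log n)$ names per agent suffice, which matches the lower bound. For unrestricted markets, a factor of order $\log n$ remains between our bounds in terms of $n$.

Section 2 gives the model. Section 3 defines the $k$-rectified core and presents the two constructions. Section 4 gives the upper bounds, and Section 5 concludes. The theorems are proved in the appendix.

**Related literature.** The closest work is Zhang (2025). Theorems 1 and 2 extend his tightness result (his Proposition 1) to rules tailored to the market, and Theorem 3 strengthens his existence result (his Proposition 2).

Roth and Postlewaite (1977) show that the strong core is a singleton under strict preferences. Quint and Wako (2004) characterize its nonemptiness under weak preferences, and Schlotter and Mendoza-Cadena (2025) treat partial orders. Other modifications of blocking include the antisymmetric weak domination of Wako (1999), the exclusion core of Balbuzanov and Kotowski (2019), and the rejective core, which Braverman et al. (2026) study for lotteries. To our knowledge, the number of outside options needed for existence has not been studied.

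Our upper bounds use the extensions of top trading cycles to indifferences developed by Alcalde-Unzu and Molis (2011), Jaramillo and Manjunath (2012), Aziz and de Keijzer (2012), and Saban and Sethuraman (2013). Kawase (2026) gives a recent extension to matroid constraints. In our constructions, the object held by an indifferent agent acts as a vacant house that starts a chain of moves. This idea comes from Abdulkadiroğlu and Sönmez (1999) and Roth, Sönmez and Ünver (2004).

## 2 Preliminaries

### 2.1 The housing market model

A market has a set $I$ of $n$ agents, each owning one object. We identify each object with its owner, so a coalition $C\subseteq I$ also denotes the set of objects it owns. Agent $i$ has a complete and transitive preference $\succsim_i$ over objects, and $\mathcal I_i(o)$ is his indifference class containing $o$. A **tie** is a class with at least two objects. An agent is **flexible** if he has a tie and **strict** otherwise.

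An **allocation** is a permutation $\mu$ of $I$. We draw it as a union of cycles, with an arc $i\to j$ when $i$ receives $j$. An agent **trades** if he does not keep his own object.

In examples, we list the objects that an agent prefers to his own, best first, with braces around a tie. His own object comes next. All other objects follow in an arbitrary strict order.

### 2.2 Strong core and rectified strong core

**Definition 1.** A coalition $C$ **weakly blocks** $\mu$ via an allocation $\sigma$ if $\sigma(C)=C$ and $\sigma(i)\succsim_i\mu(i)$ for all $i\in C$, with strict preference for some $i\in C$. A member $i$ is **unaffected** if $\sigma(i)\sim_i\mu(i)$. The coalition **rectification blocks** $\mu$ if, in addition, $\mathcal I_i(\mu(i))\subseteq C$ for every unaffected member $i$.

The **strong core** is the set of allocations that are not weakly blocked. The **rectified strong core** is the set of allocations that are not rectification blocked.

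The additional requirement holds automatically when $\mathcal I_i(\mu(i))$ is a singleton, since then $\mu(i)=\sigma(i)\in C$. Considering singleton coalitions and the grand coalition shows that rectified strong core allocations are individually rational and Pareto efficient. By Zhang (2025, Theorem 1), the rectified strong core is nonempty, and it equals the strong core if the latter is nonempty.

## 3 The $k$-rectified core

### 3.1 Definition and main result

**Definition 2.** A **naming** for an allocation $\mu$ is a profile $H=(H_i)_{i\in I}$ with $H_i\subseteq\mathcal I_i(\mu(i))$. It **protects** $\mu$ if there is no weak blocking of $\mu$ by a coalition $C$ in which $H_i\subseteq C$ for every unaffected member $i$. The **$k$-rectified core** $\mathcal R_k$ is the set of allocations protected by some naming with $|H_i|\le k$ for all $i$.

If every indifference class has at most $m$ objects, then
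$$
\text{strong core}=\mathcal R_0\subseteq\mathcal R_1\subseteq\dots\subseteq\mathcal R_m=\text{rectified strong core}.
$$
Every level is therefore Pareto efficient, and equals the strong core if the latter is nonempty. Only existence is in question.

To see what a lower bound on $k$ means, consider any rule for admitting unaffected agents. Suppose that at each market and allocation, each agent has some set of at most $k$ indifferent objects whose ownership is sufficient for his admission. Then the core defined by the rule is contained in $\mathcal R_k$, however these sets are chosen.

It is easy to find a single allocation that needs many names. The difficulty is that another allocation in the same market may need few.

**Example 1.** Agent $c$ lists $\{x_1,\dots,x_m\}$, and $x_j$ lists $c,x_1,\dots,x_{j-1}$. Consider the allocation $c\to x_m\to\dots\to x_1\to c$. For each $t<m$, the agents other than $x_t$ weakly block it by moving $x_{t+1}$ into $x_t$'s place. So $c$ must name $x_1,\dots,x_{m-1}$. However, the allocation in which only $c$ and $x_m$ trade is protected by the single name $x_m$.

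The next theorem gives a market in which every allocation needs a whole class.

**Theorem 1.** *For every $m\ge2$, there is a market with $4m^2+3$ agents and indifference classes of at most $m$ objects in which $\mathcal R_{m-1}=\emptyset$. Thus, whenever a naming protects an allocation of this market, some agent names an entire class of $m$ objects.*

The market consists of an agent $g$ and two disjoint copies of the following **side**. Bars mark agents of the second side. A side has an agent $c$, a set $X$ of $m$ **bidders**, agents $q^1,\dots,q^m$, and a **pair** of agents $(p_x^t,r_x^t)$ for each $x\in X$ and $1\le t\le m-1$.

| Agent | List |
|---|---|
| $c$ | all of $X$, tied |
| $x\in X$ | $p_x^1,\ p_x^2,\ \dots,\ p_x^{m-1},\ g$ |
| $q^1$ | $c$ |
| $q^{t+1}$ | the objects $r_x^t$, $x\in X$, in any strict order |
| $p_x^t$ | $q^t,\ r_x^t$ |
| $r_x^t$, for $t\le m-2$ | $p_x^t,\ x$ |
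| $r_x^{m-1}$ | $p_x^{m-1},\ \{x,q^m\}$ |
| $g$ | $\{q^m,\bar q^m\}$ |

Suppose that $c$ first trades along the cycle $c\to x\to p_x^1\to q^1\to c$. All other pairs with superscript $1$ then swap. This leaves $r_x^1$, who wants the object that $c$ has just received. Through him and $q^2$, the remaining bidders compete for that object, and the contest repeats whichever bidder was chosen. Each contest costs $c$ one name. The last bidder has no rival on his own side, but he competes for $g$ with the last bidder of the other side. Appendix A shows that every rectified strong core allocation has this form.

### 3.2 Markets with one flexible agent

Suppose that only $c$ is flexible and that his only tie is his top class $X$. Let $\mathcal F$ be any family of nonempty subsets of $X$ with $X\in\mathcal F$. The **$\mathcal F$-core** is defined by weak blocking with one restriction: if $c$ is an unaffected member of $C$ and $\mu(c)\in X$, then $C\cap X\in\mathcal F$. It is a subset of the rectified strong core, which corresponds to $\mathcal F=\{X\}$. We assume neither anonymity nor monotonicity of $\mathcal F$.

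**Theorem 2.** *For every $m\ge2$, there is a market of this kind with $|X|=m$ and at most $1+m+5m\lceil\log_2m\rceil$ agents such that, for every $\mathcal F$, the $\mathcal F$-core is nonempty if and only if $\mathcal F$ is totally ordered by inclusion. In this market, $\mathcal R_k\neq\emptyset$ if and only if $k\ge m-1$.*

The market does not depend on $\mathcal F$, so knowing the market does not help in designing the rule.

In the market of Theorem 1, each contest uses about $2m$ agents to identify its winner. We now replace the contest by a knockout tournament, which uses $O(\log m)$ agents. Take a rooted binary tree with leaf set $X$ and depth $\lceil\log_2m\rceil$, in which every internal node has two children. For an internal node $v$ with $m_v$ leaves below it, create **switches** $(v,1),\dots,(v,m_v)$. The switch $(v,a)$ has five agents: $q_v^a$, and a pair $(p_u^a,r_u^a)$ for each child $u$ of $v$.

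Each node $u$ has two lists of objects, $R_u$ and $P_u$.

- If $u$ is a leaf, then $R_u=(u)$. If $u$ has children $w$ and $w'$, then $R_u=(r_w^1,r_{w'}^1,r_w^2,r_{w'}^2,\dots)$.
- If $u$ is not the root, then $P_u=(p_u^1,p_u^2,\dots)$. If $u$ is the root, then $P_u$ is $c$ followed by $R_u$.

| Agent | List |
|---|---|
| $c$ | all of $X$, tied |
| bidder $x\in X$ | $P_x$ |
| $q_v^a$ | $P_v$ |
| $p_u^a$, where $v$ is the parent of $u$ | $q_v^a,\ r_u^a$ |
| $r_u^a$ | $p_u^a$, then $R_u$ |

There are $\sum_vm_v\le m\lceil\log_2m\rceil$ switches, which gives the stated number of agents.

A bidder's chain of trades climbs the tree through the first available switch at each node. In each of these switches it leaves behind one $r$-agent, and these agents form a trail from the root back to the bidder. The next bidder's chain climbs to the root and descends along this trail. Appendix B gives the proof.

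## 4 Finding allocations that need few names

We use the **generalized top trading cycles** (GTTC) algorithm. Initially each agent holds his own object. An agent's **favorites** are his most preferred objects among those remaining, and he is **satisfied** if he holds one of them. The algorithm repeats two operations until nobody remains.

- **Departure.** A nonempty group of satisfied agents that holds all favorites of its members leaves with the objects it holds.
- **Trading.** Along a cycle that contains an unsatisfied agent, each agent receives the object held by the next agent, which must be one of his favorites.

We trade one cycle at a time and allow the operations in any order. This covers every run of the version in Zhang (2025). A satisfied agent stays satisfied, and his welfare never changes again. An unsatisfied agent still holds his own object.

Some operation is always available. Draw arcs from each agent to the holders of his favorites. If no group can depart, every agent has a path to an unsatisfied agent, since otherwise the agents he can reach could depart. Let each unsatisfied agent point along any arc, and each satisfied agent along a shortest path to an unsatisfied agent, as in Jaramillo and Manjunath (2012). Every resulting cycle contains an unsatisfied agent. Since each trade satisfies a new agent, the algorithm terminates.

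**Theorem 3.**

1. *In every market with $n$ agents, every outcome of GTTC is protected by a naming with $\sum_i|H_i|\le2(n-1)$.*
2. *Fix $\varepsilon\in(0,1]$. There is $k=(2/\varepsilon+o(1))\,n/\log_2n$ such that $\mathcal R_k\ne\emptyset$ in every market with $n$ agents, at most $n^{1-\varepsilon}$ of whom are flexible.*

The linear order in part 1 is necessary. In a disjoint union of copies of the three-agent market in the introduction, each copy needs a name. Part 2 shows that the logarithm in Theorem 2 cannot be removed.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$. Let $\kappa_\varepsilon(n)$ be the least $k$ such that $\mathcal R_k\ne\emptyset$ in every $n$-agent market with at most $n^{1-\varepsilon}$ flexible agents. Then*
$$
\Big(\frac15-o(1)\Big)\frac n{\log_2n}\ \le\ \kappa_\varepsilon(n)\ \le\ \Big(\frac2\varepsilon+o(1)\Big)\frac n{\log_2n}.
$$

*Proof.* The upper bound is Theorem 3(2). For the lower bound, apply Theorem 2 with $m=\lfloor (n-1)/(6+5\log_2n)\rfloor$. Add strict agents with empty lists until there are $n$ agents. They keep their own objects in any protected allocation, which therefore restricts to a protected allocation of the original market. ∎

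## 5 Conclusion

Zhang's no outside option condition can be relaxed for most agents, since two named objects per agent suffice on average. It cannot be relaxed for all agents at once. Some markets force an agent to insist on his entire indifference class, and a single tie can force order $n/\log n$ names.

We have not determined the worst case in terms of $n$ when arbitrarily many agents have ties. It lies between $(1/5-o(1))\,n/\log_2n$ and $n$. Our lower bounds also leave open what can be achieved by rules that inspect the proposed reallocation, so that no proper subset of a class is by itself sufficient for admission.

## Appendix

Both constructions use the following observation.

**Lemma 1.** *Suppose that $p$ has the list $q,r$, and that $p$ is the unique first choice of $r$. In every rectified strong core allocation, either $p$ receives $q$, or $p$ and $r$ swap.*

*Proof.* Otherwise, swapping makes both weakly better off and at least one strictly better off. An unaffected member has a singleton class, so $\{p,r\}$ rectification blocks. ∎

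## A Proof of Theorem 1

Each side has $1+2m+2m(m-1)=2m^2+1$ agents. The ties of $c$ and $\bar c$ have $m$ objects, and all other ties have two. Only the bidders, $q^m$ and $\bar q^m$ appear in ties.

Every protected allocation belongs to the rectified strong core. Let $\mu$ be an allocation in that core, and consider one side. By individual rationality, each agent receives a listed object or his own. Agent $c$ receives a bidder, since otherwise $c\to x\to p_x^1\to q^1\to c$ rectification blocks.

For $t\le m-1$, call layer $t$ **open** if $q^t$ trades. Then some $p_x^t$ receives $q^t$. Denote this $x$ by $x_t$ and this pair by $(p^t,r^t)$. By Lemma 1, all other pairs swap, including all pairs in layers that are not open. In an open layer, the object $p^t$ goes to $x_t$ or to $r^t$. Call the layer **used** in the first case and **wasted** in the second.

The lists give three facts.

1. Agent $q^{t+1}$ trades if and only if layer $t$ is open and $r^t$ trades. In that case $\mu(q^{t+1})=r^t$.
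2. A bidder who trades either receives $g$ or is $x_t$ for a used layer $t$. His object goes to $c$, or to $r^t$ for that layer.
3. A bidder of this side receives $g$ if and only if $\mu(g)=q^m$. Indeed, the side receives as many objects from outside as it gives away.

Below, we describe a blocking by changing part of $\mu$ and *dropping* some agents. The coalition consists of all other agents in the market, and those not mentioned keep their assignments under $\mu$.

**Step 1: Every layer is used.** Suppose not, and let $t$ be the first layer that is not used.

*Case 1: a later layer is used, or a bidder of this side receives $g$.* Let $s$ be the first used layer after $t$, and put $y=x_s$ and $z=p^s$. If there is no such layer, put $s=m$ and $z=g$, and let $y$ be the bidder who receives $g$.

In both situations $q^s$ trades. By fact 1, layers $t,\dots,s-1$ are open, and hence wasted. So $\mu$ contains the path
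$$
y\to z\to q^s\to r^{s-1}\to p^{s-1}\to q^{s-1}\to\dots\to r^t\to p^t\to q^t .
$$
Replace it by $y\to p_y^t\to q^t$. Drop $r_y^t$ and the interior agents of the old path other than $p_y^t$. Agent $y$ gains and no member loses.

If $s<m$, no dropped object appears in a tie. If $s=m$, the only such object is $q^m$. In that case $g$ is dropped, and every $r_x^{m-1}$ receives $p_x^{m-1}$ under $\mu$, so no member's class at $\mu$ contains $q^m$. Thus $\mu$ is rectification blocked, a contradiction.

*Case 2: otherwise.* By fact 2, the bidders who trade are $x_1,\dots,x_{t-1}$. Since $c$ receives a bidder, $t\ge2$.

The object $q^m$ does not go to $g$, by fact 3. It does not go to any $r_x^{m-1}$, because layer $m-1$ is not used. So $q^m$ does not trade. An open layer $s\ge t$ would be wasted, which would force $q^{s+1}$ to trade. By downward induction, none of $q^m,\dots,q^t$ trades. By facts 1 and 2, $r^{t-1}$ does not trade and $\mu(c)=x_{t-1}$.

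Choose a bidder $y$ who does not trade. Replace $c\to x_{t-1}$ by
$$
c\to y\to p_y^t\to q^t\to r^{t-1}\to x_{t-1},
$$
and drop $r_y^t$. This is a rectification blocking, again a contradiction.

**Step 2: Exactly one side obtains $g$.** By Step 1, the bidders $x_1,\dots,x_{m-1}$ are distinct. Let $x_m$ be the remaining bidder.

Agent $q^m$ trades. Otherwise $r^{m-1}$ would not trade either, and both would gain by swapping. Hence $\mu(q^{t+1})=r^t$ for all $t\le m-1$, and $\mu(r^t)=x_t$ for $t\le m-2$. The assignment of $r^{m-1}$ now determines the rest of the side. There are two possibilities.

- The side **loses**: $\mu(r^{m-1})=q^m$, $\mu(c)=x_{m-1}$ and $\mu(x_m)=x_m$.
- The side **wins**: $\mu(r^{m-1})=x_{m-1}$, $\mu(c)=x_m$, $\mu(x_m)=g$ and $\mu(g)=q^m$.

At most one side wins. If both lost, switching one to winning would be a Pareto improvement. So exactly one side wins, say the unbarred side.

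**Step 3: Agent $c$ must name every bidder.** The agents whose class at $\mu$ is a tie are $c,\bar c,g,r^{m-1}$ and $\bar r^{m-1}$. For each $t\le m$, we give a weak blocking in which the coalition owns every unaffected member's whole class, with one exception: it lacks $x_t$ from the class of $c$.

For $t=m$, make the unbarred side lose and the barred side win, and drop $x_m$. Agent $\bar x_m$ gains and every other member is unaffected. Only $c$ has $x_m$ in his class at $\mu$.

For $t<m$, put $z=\mu(x_{t+1})$, which is $p^{t+1}$ or $g$. Replace
$$
x_{t+1}\to z\to q^{t+1}\to r^t\to x_t\to p^t\to q^t
\qquad\text{by}\qquad
x_{t+1}\to p^t_{x_{t+1}}\to q^t .
$$
Drop the five interior agents of the old path, together with $r^t_{x_{t+1}}$. Agent $x_{t+1}$ gains and no member loses. If $t\le m-2$, the only dropped object that appears in a tie is $x_t$, and only $c$ has it in his class at $\mu$. If $t=m-1$, the dropped objects that appear in ties are $x_{m-1}$ and $q^m$. Apart from $c$, they matter only to $g$ and $r^{m-1}$, both of whom are dropped.

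Therefore every naming that protects $\mu$ has $H_c=X$. ∎

## B Proof of Theorem 2

### Routes

Put $x_0=c$, and let $x_1,x_2,\dots$ be a sequence of distinct bidders. For an internal node $v$, let $a_v(t)$ be the number of $x_1,\dots,x_t$ below $v$. Let $x_t=u_0,u_1,\dots,u_h$ be the path from $x_t$ to the root, and write $a_j=a_{u_j}(t)$. Define the ascent $A_t$ and the descent $D_t$ by
$$
\begin{aligned}
A_t&:\quad x_t\to p_{u_0}^{a_1}\to q_{u_1}^{a_1}\to p_{u_1}^{a_2}\to q_{u_2}^{a_2}\to\dots\to q_{u_h}^{a_h},\\
D_t&:\quad r_{u_{h-1}}^{a_h}\to\dots\to r_{u_1}^{a_2}\to r_{u_0}^{a_1}\to x_t .
\end{aligned}
$$
Let $D_0$ be the single vertex $c$. The **route** $L_t$ is $A_t$ followed by $D_{t-1}$. It runs from $x_t$ to $x_{t-1}$ and contains no other bidder. In each switch visited by $A_t$, the pair that $A_t$ avoids is a **rival pair** of round $t$.

Let $\nu_t$ be the partial allocation consisting of the arcs of $L_1,\dots,L_t$ and the swaps of the rival pairs of rounds $1,\dots,t$. Let $S_t$ be the set of agents in the switches $(v,a)$ with $a\le a_v(t)$, excluding those on $D_t$. By induction on $t$:

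- $\nu_t$ *serves* exactly the agents in $S_t\cup\{x_1,\dots,x_t\}$;
- $\nu_t$ *uses* exactly the objects in $S_t\cup\{x_0,\dots,x_{t-1}\}$.

**Lemma 2.** *Let $i$ be an agent on $L_t$ other than its last vertex. Then $\nu_{t-1}$ does not serve $i$, and the successor of $i$ on $L_t$ is his best object among those not used by $\nu_{t-1}$.*

*Proof.* For each ancestor $v$ of $x_t$, we have $a_v(t)=a_v(t-1)+1$. So $A_t$ visits only switches that $\nu_{t-1}$ has not touched. The $r$-agents on $D_{t-1}$ are excluded from $S_{t-1}$. This gives the first assertion.

Each $p$-agent on $A_t$ is followed by his first choice. For $j<h$, the first unused object in $P_{u_j}$ is $p_{u_j}^{a_{j+1}}$. The first unused object in $P_{u_h}$ is the first vertex of $D_{t-1}$. Finally, let $r_u^a$ lie on $D_{t-1}$. His first choice $p_u^a$ is used, and the first unused object in $R_u$ is his successor on $D_{t-1}$. ∎

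For an ordering $\pi=(x_1,\dots,x_m)$ of $X$, let $\mu_\pi$ extend $\nu_m$ by giving $x_m$ to $c$ and letting the $r$-agents on $D_m$ keep their own objects.

Given an allocation $\mu$, call an arc $i\to j$ **good** if $j\succsim_i\mu(i)$. By Lemma 2, if $\mu$ extends $\nu_{t-1}$, then all arcs of $L_t$ are good, whichever remaining bidder is chosen as $x_t$.

### The rectified strong core

**Lemma 3.** *Every rectified strong core allocation equals $\mu_\pi$ for some ordering $\pi$.*

*Proof.* Let $\mu$ be such an allocation. Agent $c$ receives a bidder, since otherwise the arc $c\to x_1$ and any first route $L_1$ would rectification block. Let $\Gamma$ be the cycle of $\mu$ through $c$. We first make three observations.

(a) *Every good cycle that avoids $c$ is a cycle of $\mu$.* Its agents are strict, so otherwise it would rectification block.

(b) *Bidders outside $\Gamma$ do not trade.* Suppose that such a bidder $x$ trades. His object goes to some $r_x^a$. By Lemma 1, $p_x^a$ receives his first choice, and his object must go to $x$. So a cycle of $\mu$ that avoids $c$ contains $r_x^a\to x\to p_x^a$. Skipping $x$ gives a good cycle that contradicts (a).

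(c) *A good cycle through $c$ that contains all bidders of $\Gamma$ equals $\Gamma$.* By (b), we can add the missing bidders as loops without hurting them. The resulting coalition contains $X$, so none of its members can gain. Hence every strict agent on the cycle receives the same object as under $\mu$. After its first arc, the cycle therefore follows $\Gamma$ back to $c$. Since it contains $\mu(c)$, it equals $\Gamma$.

Label the bidders of $\Gamma$ so that, starting from $c$, they appear in the order $x_s,\dots,x_1$. We show by induction that $\mu$ extends $\nu_t$ for every $t\le s$.

Suppose that $\mu$ extends $\nu_{t-1}$. Then $L_t$ is good. By Lemma 2, it meets the part of $\Gamma$ from $x_{t-1}$ to $c$ only at its last vertex.

The route also avoids the part of $\Gamma$ strictly between $c$ and $x_t$. Otherwise, follow $L_t$ until it first meets that part, and then follow $\Gamma$ to $x_t$. This gives a good cycle that contains $x_t$ and avoids $c$, contrary to (a).

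So replacing the part of $\Gamma$ from $x_t$ to $x_{t-1}$ by $L_t$ gives a good cycle with the same bidders. By (c), $L_t$ is part of $\Gamma$. By Lemma 1, the rival pairs of round $t$ swap. Thus $\mu$ extends $\nu_t$.

If $s<m$, choose another bidder $x_{s+1}$. Replace $c\to x_s$ by $c\to x_{s+1}$ followed by $L_{s+1}$. By Lemma 2 this is a good cycle, contrary to (c). Hence $s=m$. The only agents left are the $r$-agents on $D_m$. Among these agents, each lists only objects further down $D_m$, so all of them keep their own objects. ∎

### The blocking coalitions

A **prefix** of $\pi$ is a set $\{x_1,\dots,x_s\}$ with $s\ge1$.

**Lemma 4.** *Every coalition that weakly blocks $\mu_\pi$ contains $c$ as an unaffected member. A nonempty set $Z\subseteq X$ equals $C\cap X$ for some such coalition $C$ if and only if $Z$ is not a prefix of $\pi$.*

*Proof.* Order the agents other than $c$ as follows. For $t=1,\dots,m$, list the agents served on $L_t$, from the end of the route to its start, and then the rival pairs of round $t$, one pair at a time. Finish with the $r$-agents on $D_m$, from the leaf upward.

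By Lemma 2 and the lists, every good arc leaving one of these agents leads to $c$ or to an earlier agent. The only exceptions are the arcs within a rival pair and the loops on $D_m$. So every good cycle that avoids $c$ is a cycle of $\mu_\pi$. A weak blocking is a disjoint union of good cycles, so it must contain $c$, and some agent on the cycle through $c$ must gain. Agent $c$ already has a top object, so he is unaffected.

*Prefixes do not occur.* Suppose that $C$ weakly blocks via $\sigma$ and $C\cap X=\{x_1,\dots,x_s\}$. We show by induction on $t\le s$ that $L_1,\dots,L_t$ lie in $C$, and that every object of $C$ used by $\nu_t$ has the same recipient under $\sigma$ as under $\nu_t$.

Assume this for $t-1$. Then members not served by $\nu_{t-1}$ receive objects not used by $\nu_{t-1}$. Starting from $x_t\in C$, Lemma 2 forces each agent served on $L_t$ to receive his successor, who therefore belongs to $C$. A member of a rival pair of round $t$ can then receive only his partner's object. So each such pair either swaps or is disjoint from $C$. This completes the induction.

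The objects $x_1,\dots,x_{s-1}$ thus go to other agents, so $\sigma(c)=x_s$. The cycle through $c$ then follows $L_s,\dots,L_1$. Nobody on it gains, a contradiction.

*All other sets occur.* Let $Z=\{x_{s_1},\dots,x_{s_\ell}\}$ with $0=s_0<s_1<\dots<s_\ell$. Let $L^{(j)}$ be the last route of the sequence $(x_1,x_2,\dots,x_{s_{j-1}},x_{s_j})$. It runs from $x_{s_j}$ to $x_{s_{j-1}}$, and it is good because $\mu_\pi$ extends $\nu_{s_{j-1}}$.

Apart from its last vertex, the agents of $L^{(j)}$ are not served by $\nu_{s_{j-1}}$, but they are served by $\nu_{s_j}$. Indeed, its $p$- and $q$-agents lie in switches $(v,a)$ with $a=a_v(s_{j-1})+1\le a_v(s_j)$, and its $r$-agents are served in round $s_{j-1}+1$.

Hence the routes $L^{(j)}$ meet only at consecutive endpoints. With the arc $c\to x_{s_\ell}$, they form a good cycle whose set of bidders is $Z$. If nobody on it gains, it follows $\mu_\pi$ from $x_{s_\ell}$ to $c$, and then $Z$ is a prefix. So the cycle weakly blocks whenever $Z$ is not a prefix. ∎

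*Proof of Theorem 2.* By Lemmas 3 and 4, the $\mathcal F$-core consists of the allocations $\mu_\pi$ for which every member of $\mathcal F$ is a prefix of $\pi$. Such an ordering exists if and only if $\mathcal F$ is totally ordered by inclusion.

A naming corresponds to the family of nonempty sets $Z$ with $H_c\subseteq Z\subseteq X$. This family is totally ordered if and only if $|H_c|\ge m-1$. ∎

## C Proof of Theorem 3

### Part 1

Zhang's existence proof shows that a blocking coalition which meets an early trading cycle contains the whole cycle. We obtain the same effect from a sparse set of names.

Fix a run of GTTC with outcome $\mu$. Partition the agents into **clubs**, initially singletons. When a cycle is traded, merge all clubs that meet it. Counting departed agents with their final objects, each club always holds exactly the objects it owns.

Suppose that a traded cycle meets $j$ clubs. Draw an arc from one club to another if a member of the first receives an object from a member of the second. This digraph is strongly connected. The union of a spanning in-tree and a spanning out-tree with a common root is a strongly connected subgraph with at most $2(j-1)$ arcs. For each of these arcs, let one agent who realizes it name the object he receives. That object is owned in the target club, and it is indifferent to his final assignment.

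The number of clubs falls by $j-1$, so there are at most $2(n-1)$ names in total. By induction, each club is strongly connected by the arcs from agents to the owners of the objects they have named so far.

Suppose that $C$ weakly blocks $\mu$ via $\sigma$, with $H_i\subseteq C$ for every unaffected member $i$. We show that the following holds throughout the run:

> (∗) Every departed member of $C$ is unaffected, and every departed object owned by $C$ goes under $\sigma$ to a departed member of $C$.

Assume (∗) just before a group $G$ departs. Then every remaining member of $C$ receives a remaining object under $\sigma$, so every satisfied member is unaffected. Only satisfied or departed agents have named objects so far. Hence $C$ owns all objects named so far by its members, and so $C$ is a union of clubs.

It follows that $C$ holds exactly the objects it owns. In particular, $G$ holds exactly $|G\cap C|$ objects owned by $C$. Each member of $G\cap C$ is unaffected and receives under $\sigma$ one of his favorites, which is held by $G$ and owned by $C$. These members therefore receive all such objects, and (∗) continues to hold.

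At the end of the run, (∗) says that no member of $C$ gains, a contradiction. ∎

### Part 2

We choose a run in which the naming of Part 1 gives each agent few names. Let $f\le n^{1-\varepsilon}$ be the number of flexible agents, and put
$$
\lambda=\log_2n,\qquad d=\lfloor\varepsilon\lambda-10\log_2\lambda\rfloor,\qquad K=\lceil n/\lambda^2\rceil .
$$
For large $n$, we have $d\ge1$ and
$$
f\,2^d\le K/2,\qquad (nd/K)^2\,2^{d+1}/K\le2/\lambda^2<1. \tag{1}
$$

Before each trade, perform all possible departures. A satisfied strict agent can depart alone. So strict agents trade at most once, and at the time of a trade every satisfied remaining agent is flexible.

Call an object **fresh** if its owner remains and is unsatisfied. An object that is no longer fresh never becomes fresh again. Every trade involves a fresh object, and no traded object is fresh afterwards. An agent's **load** is the number of fresh objects he has received. The loads sum to at most $n$.

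If a flexible agent names an object that was not fresh, he received it from a flexible agent in another club. Such a trade reduces the number of clubs that contain a flexible agent. So each flexible agent has at most $f$ names beyond his load, and it remains to bound the loads.

**Phases.** A phase starts just before a trade. Let $U$ be the set of objects that are then fresh. The phase ends as soon as $d$ objects of $U$ are no longer fresh, or the algorithm stops. Each phase has at most $d$ trades, and there are at most $n/d+1$ phases.

An agent is **busy** in a phase if, at its start, he has load at least $K$ and at least $K$ fresh favorites. Busy agents are satisfied and flexible, and there are at most $n/K$ of them.

For each agent $i$, fix a strict order $>_i$ that refines $\succsim_i$. For each agent $s$, put $B_0(s)=\{s\}$. Obtain $B_{j+1}(s)$ from $B_j(s)$ by adding, for each $i\in B_j(s)$, the $>_i$-best object of $U\setminus B_j(s)$, if there is one. Then $|B_d(s)|\le2^d$.

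For each busy agent, **reserve** $d$ of his fresh favorites so that all reserved objects are distinct and the following holds:

> (∗∗) No reserved object lies in $B_d(s)$, where $s$ is a flexible agent or another reserved object.

Such a choice exists. By (1), each busy agent has at least $K/2$ fresh favorites outside the sets $B_d(s)$ of the flexible agents. Draw his $d$ objects independently and uniformly from these. There are at most $nd/K$ draws in total. A given draw lies in the set $B_d$ of another given draw with probability at most $2^{d+1}/K$. By (1) and the union bound, some outcome avoids all these events. Since $s\in B_d(s)$, its draws are distinct.

During the phase, agents point to the holders of the following objects.

- A busy agent chooses one of his reserved objects that is still fresh. One exists because the phase has not ended.
- Any other agent with a fresh favorite chooses his $>_i$-best fresh favorite.
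- Any other unsatisfied agent chooses any favorite.
- Any other satisfied agent follows a shortest path to an unsatisfied agent.

As in Section 4, every resulting cycle contains an unsatisfied agent. Trade one such cycle. If a non-busy agent $i$ receives $o$, then no object that he ranks $>_i$-above $o$ is fresh.

**Claim.** *A busy agent trades at most twice in a phase.*

*Proof.* Let a busy agent $c$ receive the reserved object $y$ in his first trade of the phase. Let $W$ be the set of objects of $U$ that are not fresh immediately after his second trade. We show that $|W|\ge d$, so that this trade ends the phase. Suppose instead that $|W|<d$.

On the second cycle, go backward from $c$ to the nearest flexible agent $e$, who may be $c$ himself. The agents between $e$ and $c$ are strict and hold their own fresh objects. The agent immediately before $c$ receives $y$.

If $e$ is not busy, put $s=e$. If $e$ is busy, let $s$ be the reserved object he receives. In the latter case $s$ is fresh, so $s\ne y$, and its owner lies between $e$ and $c$. In both cases, the cycle contains a path from $s$ to $c$ on which every agent before $c$ is non-busy. Each of these agents receives the next agent's own object, except the last, who receives $y$. All these objects belong to $W$.

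The $d$ sets $B_{j+1}(s)\setminus B_j(s)$, for $0\le j<d$, are disjoint. So one of them is disjoint from $W$. Fix its index $j$.

Suppose that an agent $i\in B_j(s)$ on the path, before $c$, receives an object $o\notin B_j(s)$. His $>_i$-best object in $U\setminus B_j(s)$ is then $o$ or an object ranked above $o$, so it belongs to $W$. It also belongs to $B_{j+1}(s)\setminus B_j(s)$, a contradiction. By induction along the path, $y\in B_j(s)$. This contradicts (∗∗). ∎

Now fix a flexible agent. The phases that start with his load below $K$ raise it to at most $K+d$. Each phase in which he is busy adds at most two. If a phase starts with his load at least $K$ and he is not busy, then he is satisfied and has fewer than $K$ fresh favorites. These are the only fresh objects he can receive from then on. Hence he has at most
$$
f+2K+d+2\Big(\frac nd+1\Big)=\Big(\frac2\varepsilon+o(1)\Big)\frac n{\log_2n}
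$$
names. Each strict agent has at most one. ∎
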